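# The Hardness of Pruning the Bounded Degree Spanning Tree Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goemans' algorithm for minimum bounded degree spanning trees uses an optimal extreme point of the linear relaxation only through its support, which has fewer than $2n$ edges. He asked whether a fast combinatorial algorithm can find this support. We prove two conditional lower bounds for much weaker tasks, for every fixed degree bound $k\ge2$.

First, suppose that an algorithm can discard a fixed fraction of the edges, however small, without changing the value of the relaxation, whenever the average degree exceeds a fixed constant, however large. Then polylogarithmically many calls to it, on graphs of nearly linear size, solve any polynomially bounded linear program to inverse polynomial accuracy. Second, unless $\mathrm P=\mathrm{NC}$, no deterministic NC algorithm finds even one edge whose deletion keeps the relaxation feasible. This holds in graphs with $\Omega(n^2)$ edges, although all but $2n$ of the edges are correct answers. Both results extend to the subtour relaxations of the symmetric and asymmetric traveling salesman problems.

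## 1 Introduction

An instance of the Minimum Bounded Degree Spanning Tree problem consists of a simple graph $G=(V,E)$ with $n$ vertices and $m$ edges, integer costs $c$, and a bound $k\geq 2$. One looks for a cheapest spanning tree with no degree above $k$. The standard relaxation (LP) minimizes $c(x)=\sum_e c_ex_e$ over the polytope

$$
Q_k(G)=\left\{x\in\mathbb R^E_{\ge0}:\ \begin{array}{ll} x(E(S))\le |S|-1 & \emptyset\ne S\subset V\\ x(E)=n-1&\\ x(\delta(v))\le k & v\in V\end{array}\right\}.
$$

Here $E(S)$ is the set of edges inside $S$, and $\delta(v)$ is the set of edges at $v$.

Goemans [8] proved that the support $E^*$ of an optimal extreme point $x^*$ has at most $2n-3$ edges and can be oriented with indegrees at most 2. Matroid intersection then gives a tree of maximum degree at most $k+2$ and cost at most $c(x^*)$. Singh and Lau [16] lowered the degree to $k+1$, which is best possible unless $\mathrm P=\mathrm{NP}$.

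This leaves the running time, which is dominated by solving (LP). Goemans noted that his algorithm never uses the values of $x^*$, and that any superset of $E^*$ with such an orientation would serve. This led him to the following question.

**Question 1** ([8, Section 2])**.** *Can a fast combinatorial algorithm find $E^*$ without computing $x^*$?*

We show that much less ambitious tasks are already hard. Call $F\subseteq E$ *removable* if some $x\in Q_k(G)$ vanishes on $F$ and has cost within an additive 1 of the optimum of (LP). (The slack can only make such sets easier to find.) A *$(\beta,C)$-pruner* is an algorithm that returns a removable set of at least $\beta m$ edges whenever $m\ge Cn$ and $Q_k(G)\neq\emptyset$. Any algorithm that finds $E^*$, or a superset of it with at most $2n$ edges, gives a $(\frac12,4)$-pruner.

We compare pruning with the general linear program

$$
\mathrm{opt}=\min\{\gamma\cdot z: z\in P\},\qquad P=\{z\in[0,1]^d: Az\le b\}\neq\emptyset. \tag{1}
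$$

The data are integers of absolute value at most $W$, and $N\ge2$ bounds the numbers of rows, columns and nonzero entries of $A$. A feasible program with bounded variables takes this form after scaling. Logarithms are in base 2.

**Theorem 2.** *Fix $k\ge2$, $0<\beta<1$ and $C\ge1$. Let $0<\varepsilon\le\frac12$ and $L=\log(NW/\varepsilon)$. Given a $(\beta,C)$-pruner, the deterministic algorithm of Figure 1 finds $z\in[0,1]^d$ with $Az\le b+\varepsilon\mathbf 1$ and $\gamma\cdot z\le \mathrm{opt}+\varepsilon$. It makes $O(L^2)$ calls to the pruner, on graphs with $O(NL)$ edges and positive costs of $O(L)$ bits, and takes $NL^{O(1)}$ additional time.*

Thus a pruner that runs in time $m^a$ with $a\ge1$, up to factors polynomial in $\log m$ and in the bit length of the costs, solves (1) in time $N^aL^{O(1)}$. To our knowledge no such bound with $a<2$ is known for (1). The interior point method of [4] takes about as long as matrix multiplication.

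In parallel computation, even one edge is hard to remove, and no costs are needed.

**Theorem 3.** *For every $k\ge2$ there is $\alpha>0$ with the following property. Suppose that a deterministic NC algorithm, given any graph $G$ with $m\ge\max(\alpha n^2,2n)$ and $Q_k(G)\ne\emptyset$, finds an edge $e$ with $Q_k(G-e)\neq\emptyset$. Then $\mathrm P=\mathrm{NC}$.*

A uniformly random edge is a correct answer here with probability $1-O(1/n)$. Randomization nevertheless does not yield a sparse superset of a support in parallel, unless $\mathrm P\subseteq\mathrm{RNC}$ (Corollary 11).

Without degree bounds, pruning is easy, since a minimum spanning tree can be found in nearly linear time and in NC. With degree bounds, the closest positive result is due to Chekuri, Quanrud and Torres [3]. In randomized time $\tilde O(m/\varepsilon^2)$ they find $O(n\log n/\varepsilon^2)$ edges that support a fractional tree exceeding the bounds by a factor of at most $1+O(\varepsilon)$.

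On the negative side, Itai [9] reduced linear programming to two-commodity flow, and Ding, Kyng and Zhang [5] made this reduction run in nearly linear time. Průša and Werner [13] gave nearly linear time reductions to the relaxations of many NP-hard problems. These results concern *solving* a linear program, and hardness of that kind does not by itself say anything about pruning. A pruner returns neither a solution nor its value. It may also stop at $Cn$ edges, which leaves room for every gadget of such a reduction. Lower bounds on sparsification are known for the Hamiltonian cycle problem [10], but they rest on NP-hardness, whereas pruning can be done in polynomial time.

The idea of our proofs is to make the pruner answer multiple-choice questions. We encode (1) in a sparse graph and attach complete bipartite graphs, called *selectors*, which hold almost all the edges. Each selector edge stands for a guess about some coordinates of a target solution $z^*$. We arrange that every nearly optimal point of (LP) uses the edge of a correct guess. A pruner has to discard selector edges, and each one that it discards exposes a wrong guess. This suffices to keep the lists of guesses short while we refine and combine them.

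> 1. Add a small quadratic term to the objective of (1). Call the unique minimizer $z^*$.
> 2. Keep a list of guesses for each coordinate of $z^*$. Alternately refine the guesses and shorten the lists with the pruner.
> 3. Merge blocks of coordinates in pairs, take the products of their lists, and shorten again. Repeat until one block is left.
> 4. Return the cheapest nearly feasible point of the last list.

**Figure 1. Solving a linear program with a pruner.**

Several ingredients are borrowed. Our switches are fractional versions of the exclusive-or gadgets in Hamiltonicity reductions (see [7]), and we pass to undirected graphs as Karp [11] does. Coefficients are expanded in binary as in [9, 13]. Complexity theory has long known that excluding one possible answer can be as hard as finding the right one. In particular, Beygelzimer and Ogihara [2] showed this for the parallel evaluation of arithmetic circuits, and our use of the Sauer–Shelah lemma follows Sivakumar [17]. Our contribution is to make every removable selector edge exclude an answer, and to recover a real-valued solution from such exclusions with nearly linear overhead.

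Section 2 proves Theorem 2, and Section 3 proves Theorem 3. Section 4 treats the traveling salesman relaxations. Section 5 describes the limits of these results.

## 2 The Main Reduction

**Systems.** We use an intermediate form of constraints. A *system* has variables in $[0,1]$ and constraints of three kinds.

- A *sum* is an equation $f+g=1$ or $f+g+h=1$. Its variables need not be distinct.
- A *cap* is a constraint $f=g\le\frac12$ on two distinct variables.
- A *selector* of order $q$ involves variables $p_1,\dots,p_q,p'_1,\dots,p'_q$ and has its own $q\times q$ matrix of *entries* $y_{ij}\ge0$. The matrix must have row sums $p_i$, column sums $p'_j$ and total 1.

Each appearance of a variable in a constraint is an *occurrence*. We assume that there are at least two variables and that each of them occurs. The *length* of a system is the number of variables plus the number of occurrences. Entries are not counted, so a selector adds only $2q$ to the length.

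A selector can be satisfied whenever $p$ and $p'$ are probability vectors, by taking $y_{ij}=p_ip'_j$. In every solution, adding up row $i$ and column $j$ gives

$$
y_{ij}\ge p_i+p'_j-1. \tag{2}
$$

**From Systems to Graphs.** The construction passes through the two subtour polytopes. For a digraph $D$, let $ASUB(D)$ consist of the $x\ge0$ with indegree and outdegree 1 at every vertex and $x(\delta^-(S))\ge1$ for all nonempty proper vertex sets $S$. For a graph $G$, let $SUB(G)$ consist of the $x\ge0$ with degree 2 at every vertex and $x(\delta(S))\geq 2$ for all such $S$. In both cases, given the degrees, the constraint for $S$ says that the total value inside $S$ is at most $|S|-1$.

**Lemma 4.** *For every $k\ge2$ there is a constant $\kappa$ with the following property. From a system of length $\ell$ one can build a simple graph $G$ with at most $\kappa\ell$ vertices, at most $\kappa\ell$ ordinary edges, and one selector edge for each entry. The points of $Q_k(G)$ correspond bijectively to the solutions of the system. Under this correspondence:*

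*(i) each selector edge carries the value of its entry;*

*(ii) each ordinary edge carries a fixed expression $1$, $f$ or $1-f$, where $f$ is a variable;*

*(iii) each variable is carried by some edge.*

*Proof.* We first build a digraph $D$. Each occurrence $o$ gets a *switch*: three vertices $o^1,o^2,o^3$, *forward* arcs $o^1\to o^2\to o^3$, and *backward* arcs $o^3\to o^2\to o^1$. Arrange the variables, sums and selectors in a cyclic order, and put a vertex, called a *junction*, between every two consecutive ones. Writing $s$ and $s'$ for the junctions before and after an item, we add the following arcs.

- A variable with occurrences $o_1,\dots,o_r$ gets a *bypass* $s\to s'$, and arcs $s\to o_1^3$, $o_i^1\to o_{i+1}^3$ for $i<r$, and $o_r^1\to s'$. The latter arcs and the backward arcs of these switches form a path, the *route* of the variable.
- A sum gets arcs $s\to o^1$ and $o^3\to s'$ for each of its occurrences $o$.
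- A selector, with occurrences $o_i$ of $p_i$ and $\bar o_j$ of $p'_j$, gets arcs $s\to o_i^1$, $o_i^3\to\bar o_j^1$ and $\bar o_j^3\to s'$ for all $i,j$. The arc $o_i^3\to\bar o_j^1$ represents $y_{ij}$.
- A cap with occurrences $o,\bar o$ gets arcs $o^3\to\bar o^1$ and $\bar o^3\to o^1$.

Let $x\in ASUB(D)$. The four arcs of a switch are all the arcs at $o^2$, so their total value is 2. Each of the sets $\{o^1,o^2\}$ and $\{o^2,o^3\}$ contains value at most 1, hence exactly 1. It follows that both forward arcs have one value $f_o$, and both backward arcs have value $1-f_o$. Among the arcs outside the switch, those entering $o^1$ therefore have total value $f_o$, and so do those leaving $o^3$. The arc entering $o^3$ and the arc leaving $o^1$ each have value $1-f_o$.

Hence $x$ is constant along each route. If the bypass of a variable has value $f$, then $f_o=f$ for all its occurrences, by the outdegree equation at $s$. The same equation shows that the sums and selectors are satisfied. In a cap, the arc $o^3\to\bar o^1$ gives $f_o=f_{\bar o}$. As the two variables are distinct, exactly two arcs enter the six vertices of the two switches, one on each route. Thus $2(1-f_o)\ge1$, and the cap is satisfied.

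Conversely, a solution of the system determines $x$ by these rules, and the degree equations hold. Since $x$ is a circulation, it suffices to check $x(\delta^-(S))\ge1$ for nonempty sets $S$ that avoid one fixed junction.

If $S$ contains a junction, then some item has $s\notin S$ and $s'\in S$. This item carries a unit flow from $s$ to $s'$ bounded by $x$, and we are done.

Otherwise $S$ contains a vertex $v$ of some switch $o$. The route through $o$ brings $1-f_o$ units from a junction to $v$. There are three cases.

- If $o$ belongs to a sum or a selector, the arcs of that constraint and its forward arcs bring another $f_o$ units from a junction to $v$.
- If $o$ belongs to a cap whose other switch $\bar o$ is disjoint from $S$, the arc $\bar o^3\to o^1$ and the forward arcs of $o$ bring $f_o$ units to $v$ from outside $S$.
- If $o$ belongs to a cap whose other switch meets $S$, the route of the other variable brings $1-f_o\ge f_o$ units into $S$.

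In each case the two flows use disjoint arcs, so $x(\delta^-(S))\geq1$. This proves the analogue of the lemma for $ASUB(D)$.

Next let $G_1$ have a path $v^-v^0v^+$ for each vertex $v$ of $D$, and an edge $u^+v^-$ for each arc $u\to v$. In any point of $SUB(G_1)$ the path edges have value 1. The degree equations, and the cuts that split no path, then give a point of $ASUB(D)$.

Conversely, take a point of $ASUB(D)$ and give value 1 to the path edges. All degrees are 2. A cut with no path edge has value at least 2, and so has a cut with two or more. If a cut has exactly one path edge, move its endpoint $v^\pm$ to the other side. This does not increase the value of the cut and leaves no path edge in it. If one side becomes empty, the original cut was $\delta(v^\pm)$, of value 2. So $SUB(G_1)$ corresponds bijectively to $ASUB(D)$.

Finally, delete one vertex $v^0$ from $G_1$ and let $U$ be the set of remaining vertices. Attach a new leaf to each of $v^-$ and $v^+$, and then $k-2$ new leaves to every vertex of $U$. This is $G$. A point of the spanning tree polytope of $G$ has value 1 on the pendant edges, and its restriction to $U$ is an arbitrary point of the spanning tree polytope of $G[U]$. Inside $U$, the bound $k$ allows degree 1 at $v^\pm$ and degree 2 elsewhere. These allowances add up to $2(|U|-1)$, so all of them are attained. Restoring $v^0$ with two edges of value 1 therefore identifies $Q_k(G)$ with $SUB(G_1)$, because every cut of $G_1$ has one side within $U$. $\square$

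**Linear Inequalities.** Consider an inequality with integer data of absolute value at most $w$ and with $r\geq1$ nonzero coefficients. We say that it has *weight* $r\log(2rw)$. An equation counts as two inequalities.

**Lemma 5.** *Given inequalities of total weight $\omega$ in $z\in[0,1]^d$, one can build a system of sums and caps of length $O(d+\omega)$ whose variables include $z_1,\dots,z_d$. Projection on $z$ is a bijection from its solutions to those of the inequalities. In a solution with $z\in(0,1)^d$, every variable lies in $(0,1)$.*

*Proof.* Say that a variable $f$ *stores* the number $\hat f=6f-2$. Then $f\in(0,1)$ exactly when $\hat f\in(-2,4)$. The sum $f+f=1$ stores the constant 1. The sum $f+g+h=1$ says that $\hat f+\hat g+\hat h=0$. With it we can store 0, and from stored numbers $u,v$ we can store $-(u+v)$ and $-u/2$ in new variables. So we can negate, add and halve, each with $O(1)$ new variables and sums. A cap says that $\hat f=\hat g\le1$.

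For each $j$, two sums introduce the variables $(1-z_j)/2$ and $(1+z_j)/4$. Both lie in $[0,1]$, and in $(0,1)$ if $z_j$ does. The second stores $\zeta_j=(3z_j-1)/2\in[-1,1]$. Put $\zeta_0=1$.

After substituting $z_j=(2\zeta_j+1)/3$, an inequality with parameters $r,w$ becomes $\sum_j a_j\zeta_j\le0$. Here the $a_j$ are integers, at most $r+1$ of them are nonzero, and $\sum_j|a_j|\le6rw$. Let $H=\lceil\log(12rw)\rceil$. For each $j$ with $a_j\ne0$, store $\zeta_j/2,\dots,\zeta_j/2^H$. By adding or subtracting these according to the binary digits of $|a_j|$, store

$$\sigma=2^{-H}\sum_j a_j\zeta_j .$$

This takes $O(rH)$ operations, and all partial sums lie in $[-\frac12,\frac12]$. Now store $\sigma+1$ in two distinct variables and put a cap on them. The cap holds exactly when $\sigma\le0$.

All numbers stored in this computation lie in $[-\frac32,\frac32]$, and every new variable is determined by $z$. $\square$

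Both constructions take time nearly linear in the size of their output, and both can be carried out in NC.

**A Unique Target.** Different calls to the pruner might preserve different optimal solutions of (1). To prevent this, let $\lambda=\lceil 2d/\varepsilon\rceil$ and let $z^*$ minimize

$$\Phi(z)=\lambda\,\gamma\cdot z+\|z\|_2^2$$

over $P$. Since $0\le\|z\|_2^2\le d$ and $\nabla\Phi(z^*)\cdot(z-z^*)\ge0$ on $P$, we have

$$
\gamma\cdot z^*\le\mathrm{opt}+\varepsilon/2,\qquad \Phi(z)\ge\Phi(z^*)+\|z-z^*\|_2^2\quad\text{for all }z\in P. \tag{3}
$$

We replace the squares by a polyhedral form of Yarotsky's sawtooth expansion [18]. Approximations of this size go back to Ben-Tal and Nemirovski [1].

**Lemma 6.** *Let $\tau_0\in[0,1]$. Subject to*

$$0\le\tau_i\le\min(2\tau_{i-1},\,2-2\tau_{i-1})\qquad (i=1,\dots,s), \tag{4}$$

*the minimum of $\tau_0-\sum_{i=1}^s4^{-i}\tau_i$ lies between $\tau_0^2$ and $\tau_0^2+4^{-s}$.*

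*Proof.* Let $\varphi(\tau)=\tau-\tau^2$. For $T=\min(2\tau,2-2\tau)$ we have $4\varphi(\tau)=T+\varphi(T)$. The function $u+\varphi(u)$ increases on $[0,1]$, so (4) gives $4\varphi(\tau_{i-1})\ge\tau_i+\varphi(\tau_i)$. Hence

$$\tau_0-\sum_{i=1}^s4^{-i}\tau_i\ \ge\ \tau_0^2+4^{-s}\varphi(\tau_s),$$

with equality if each $\tau_i$ equals its upper bound in (4). Finally, $0\le\varphi(\tau_s)\le1$. $\square$

**Questions.** Fix an integer $q\ge\max(5,\,3\kappa C,\,6\kappa/\beta)$ and put $K=q^2$. A *block* is a nonempty set $B\subseteq\{1,\dots,d\}$. From now on distances are in the maximum norm.

A *question of radius $\rho$* consists of a block $B$ and $K$ points of $[0,1]^B$ at pairwise distance at least $6\rho$. A point is *close* if it is within $\rho$ of $z^*_B$, the restriction of $z^*$ to $B$. A question need not contain a close point. We only use questions in which $\rho\le1$ is a power of two, and in which $\rho$ and all coordinates have $O(L)$ binary digits.

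For two points $g,h$ of a question, pick a coordinate $j$ with $|g_j-h_j|\ge6\rho$. Define

$$\mu_{gh}(z)=-\mu_{hg}(z)=\pm\frac1\rho\Big(z_j-\frac{g_j+h_j}2\Big),$$

with the sign chosen so that $\mu_{gh}(g)\ge3$. For a probability vector $\pi$ on the $K$ points, define the penalty

$$\psi(z,\pi)=\sum_{\{g,h\}}\big|\pi_g-\pi_h-\mu_{gh}(z)\big|,$$

where the sum is over unordered pairs. Although this function is convex in $(z,\pi)$, it forces a discrete choice. Let $\mathbf e_g$ be the probability vector concentrated on $g$.

**Lemma 7.** *If $z_B$ is within $2\rho$ of the point $g$, then $\psi(z,\pi)\ge\psi(z,\mathbf e_g)+2(1-\pi_g)$ for every $\pi$.*

*Proof.* We have $\mu_{gh}(z)\ge1$ for all $h\neq g$. So the term of $\{g,h\}$ equals $\mu_{gh}(z)-\pi_g+\pi_h$, which exceeds its value at $\mathbf e_g$ by $1-\pi_g+\pi_h$. These excesses add up to $K(1-\pi_g)$.

The term of a pair $\{h,h'\}$ avoiding $g$ is at most $\pi_h+\pi_{h'}$ below its value at $\mathbf e_g$. These deficits add up to at most $(K-2)(1-\pi_g)$. $\square$

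**Lemma 8.** *Let $t\geq1$ questions of radius $\rho$ on pairwise disjoint blocks be given. One call to the pruner identifies, in at least $\beta t/2$ of the questions, a point that is not close. The graph in this call has $O(NL)$ edges and positive costs of $O(L)$ bits.*

*Proof.* Let $s$ be the least integer with $d4^{-s}\le\rho^2/2$, and let $\Lambda$ be the least multiple of $4^s$ with $\Lambda\geq 10dK^2/\rho^3$. Consider the linear program with the following variables, all in $[0,1]$.

- A point $z\in P$, and for each $j$ variables $\tau_{j1},\dots,\tau_{js}$ that satisfy (4) with $\tau_{j0}=z_j$.
- For each question, a probability vector $\pi$ on its points. We arrange the points in a $q\times q$ array, and add variables $p_i$ and $p'_j$ equal to the row and column sums of $\pi$.
- For each pair $\{g,h\}$ in a question, a variable $\theta_{gh}\ge\frac\rho2|\pi_g-\pi_h-\mu_{gh}(z)|$. The right side never exceeds 1.

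The objective is to minimize

$$
\Lambda\Big(\lambda\,\gamma\cdot z+\sum_{j=1}^d\Big(z_j-\sum_{i=1}^s4^{-i}\tau_{ji}\Big)\Big)+\frac8\rho\sum\theta_{gh}, \tag{5}
$$

where the last sum runs over all pairs of all questions. The coefficients are integers of $O(L)$ bits. Since $s=O(L)$ and $t\le d$, the constraints have total weight $O(NL)$ after clearing denominators. Lemma 5 turns them into a system of length $\ell_0=O(NL)$.

To each question add $R=\lceil\ell_0/t\rceil$ selectors, all on its variables $p,p'$. They do not restrict the variables. Apply Lemma 4, place each coefficient of (5) on an edge that carries its variable, and give the other edges cost 0. Then add one constant to all costs to make them positive. As $x(E)$ is fixed, this only shifts the objective.

We have $\ell_0\le tR\le2\ell_0$, so the system has length at most $\ell_0+2qtR\le 3qtR$. The graph therefore has at most $3\kappa qtR$ vertices, at most $3\kappa qtR$ ordinary edges, and exactly $q^2tR$ selector edges. Thus $m=O(NL)$. By the choice of $q$, we have $m\ge Cn$, and at most $\beta m/2$ edges are ordinary. Also $Q_k(G)\ne\emptyset$, because $P\neq\emptyset$.

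The set $F$ returned by the pruner thus contains at least $\beta m/2\ge\beta q^2tR/2$ selector edges. Each question owns $q^2R$ selector edges, so $F$ meets the selectors of at least $\beta t/2$ questions. It remains to show that if a close point occupies position $(i,j)$ of a question, then $F$ does not contain the edge $(i,j)$ of any selector of that question.

Take a point of $Q_k(G)$ that vanishes on $F$ and is within 1 of the optimum, and view it as a solution of the system. By Lemma 6, its value in (5) is at least $\Lambda\Phi(z)$. By the same lemma, the minimum of (5) is at most $\Lambda(\Phi(z^*)+d4^{-s})+4dK^2/\rho$. Now (3) gives

$$\|z-z^*\|_2^2\le d4^{-s}+\frac{4dK^2/\rho+1}{\Lambda}\le\rho^2 .$$

Let $g$ be a close point in position $(i,j)$ of a question with block $B$. Then $z_B$ is within $2\rho$ of $g$. In this question alone, replace $\pi$ by $\mathbf e_g$, update $p$, $p'$ and the entries, and make the variables $\theta$ as small as possible. Before the change the question contributed at least $4\psi(z,\pi)$ to (5), and afterwards it contributes $4\psi(z,\mathbf e_g)$. By Lemma 7 the objective drops by at least $8(1-\pi_g)$. It cannot drop by more than 1, so $\pi_g\ge\frac78$.

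Hence $p_i,p'_j\ge\frac78$, and (2) gives $y_{ij}\ge\frac34$ in every selector of the question. None of these edges is in $F$. $\square$

**Shortening Lists.** A *list of radius $\rho$* for a block $B$ is a set of points of $[0,1]^B$, at least one of which is within $\rho$ of $z^*_B$. The conventions on radii and binary digits are the same as for questions.

**Lemma 9.** *Suppose that pairwise disjoint blocks have lists of radius $\rho$, each with at most $K^2$ points. With $O(\log N)$ calls to the pruner we can find sublists of radius $8\rho$, each with fewer than $K$ points.*

*Proof.* We work in rounds. In each unfinished list, greedily choose a maximal subset with pairwise distances at least $6\rho$. If it has fewer than $K$ points, output it and declare the block finished. By maximality, this subset is a list of radius $7\rho$, and hence of radius $8\rho$. Otherwise, $K$ of its points form a question.

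Apply Lemma 8 to the $t$ questions so obtained, and delete the points that it identifies. None of them is close, so the lists still have radius $\rho$. The unfinished lists held at most $K^2t$ points and lose at least $\beta t/2$. Their total size, initially at most $K^2d$, is thus multiplied by at most $1-\beta/(2K^2)$ in each round. $\square$

**Analysis.** We now prove Theorem 2 by specifying Steps 2–4 of Figure 1. Let $\rho_0$ be the largest power of two with

$$8^{\lceil\log d\rceil}\rho_0\le\frac{\varepsilon}{2NW}.$$

In Step 2 the blocks are single coordinates. Each has a list of radius $\rho$ with fewer than $K$ points, all multiples of $\rho/8$. We start with $\rho=1$ and the lists $\{0\}$. To halve $\rho$, replace every point $g$ by all multiples of $\rho/8$ in $[g-\rho,g+\rho]\cap[0,1]$. This gives lists of radius $\rho/16$ with at most $17K\le K^2$ points. Lemma 9 turns them into lists of radius $\rho/2$ with fewer than $K$ points. After $O(L)$ repetitions we reach $\rho=\rho_0$.

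In Step 3 we pair up the blocks, possibly leaving one alone. The product of two lists of radius $\rho$ is a list of radius $\rho$ for the union of their blocks, and it has fewer than $K^2$ points. Lemma 9 brings the sizes back below $K$ and multiplies the radius by 8. After $\lceil\log d\rceil$ repetitions we have fewer than $K$ points of $[0,1]^d$, one of which is within $\varepsilon/(2NW)$ of $z^*$.

By (3), that point satisfies $Az\le b+\varepsilon\mathbf 1$ and $\gamma\cdot z\le\mathrm{opt}+\varepsilon$. Step 4 returns the cheapest point of the list with $Az\le b+\varepsilon\mathbf 1$, so its output has both properties.

All radii and coordinates have $O(L)$ binary digits. Lemma 9 is used $O(L)$ times, so there are $O(L\log N)=O(L^2)$ calls. Preparing a call and updating the lists takes time $NL^{O(1)}$. This proves Theorem 2.

**Larger Supersets.** Taking $q$ as small as allowed, the hidden constants above are polynomial in $C$ and $1/\beta$, and $\log n=O(L)$ as long as these are polynomial in $L$. We may therefore take $\beta=\frac12$ and $C=L^{O(1)}$. So an algorithm that finds a superset of $E^*$ with $n\log^{O(1)}n$ edges also solves (1), through $L^{O(1)}$ calls on graphs with $NL^{O(1)}$ edges.

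## 3 Removing a Single Edge

Theorem 3 needs two more things. Since only one edge is returned, no ordinary edge may be removable. Since the graph is dense, a question with $q^2$ possible answers must be asked with $O(q)$ vertices, so the answers cannot be listed one by one.

In this section all costs are zero. A *circuit* consists of constants and NAND gates. Evaluating a circuit is P-complete [12].

**Lemma 10.** *Fix $k\ge2$. Let $q=2^t\geq 2$, and let a circuit of size at most $q$ with $2t$ outputs be given. In NC one can build a graph $G$ with $O(q)$ vertices and $Q_k(G)\ne\emptyset$, in which $q^2$ edges are labeled by the strings of $\{0,1\}^{2t}$. Every edge $e$ with $Q_k(G-e)\ne\emptyset$ is labeled, and its label differs from the output of the circuit.*

*Proof.* For each $i\in\{0,1\}^t$, add a gate $a_i$ that tests whether the first $t$ outputs equal $i$, and a gate $a'_i$ that does the same for the last $t$ outputs. Testing all prefixes along a binary tree does this with $O(q)$ gates.

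As in [6], give each gate $g$ a value $0\le w_g\le1$ and fix the values of the constants. For a NAND gate $g$ with inputs $u,v$, require

$$w_g\ge1-w_u,\qquad w_g\ge1-w_v,\qquad w_g\le2-w_u-w_v.$$

By induction along the circuit, the true gate values are the only solution. Add variables $\eta,p_i,p'_i$ with

$$4q\eta=1,\qquad p_i=\eta+\tfrac34w_{a_i},\qquad p'_i=\eta+\tfrac34w_{a'_i}.$$

Then $p$ and $p'$ are probability vectors. Finally, substitute $w_g=3z_g-1$, so that $z_g\in\{\frac13,\frac23\}$ in the solution.

These constraints have total weight $O(q)$, and their unique solution has all coordinates in $(0,1)$. Apply Lemma 5, add one selector on $p,p'$, and apply Lemma 4. Label the selector edge $(i,j)$ by the string $ij$.

Every variable of the system lies in $(0,1)$, so every ordinary edge is positive at every point of $Q_k(G)$. If the circuit outputs $ij$, then $p_i,p'_j>\frac34$. By (2), the edge labeled $ij$ is also positive at every point of $Q_k(G)$. $\square$

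Choose $\alpha$ so that these graphs have at least $\alpha n^2$ edges. For large $q$ they also have at least $2n$ edges.

We use the Sauer–Shelah lemma [14, 15] in the following form. Let $X\subseteq\{0,1\}^M$ and $1\le r\le M$. Suppose that on every set of $r$ positions, some pattern is shown by no member of $X$. Then $|X|\le\sum_{i<r}\binom Mi\le(eM/r)^r$.

*Proof of Theorem 3.* Consider a circuit of size $N$. By padding, we may assume that $N$ is a large power of two. Let $w\in\{0,1\}^N$ be the string of its gate values. For every dyadic interval $B$ of positions we compute a list of at most $N^{32}$ strings that contains $w_B$. Intervals of equal length are handled in parallel, starting with the lists $\{0,1\}$ for single positions.

For a longer interval $B$, concatenating the lists of its two halves gives at most $N^{64}$ candidates. We read them as distinct integers below $2^N$. They have fewer than $N^{128}$ pairwise differences, each with fewer than $N$ prime factors. So one of the first $N^{129}$ primes divides no difference, and this prime is below $N^{258}$. By trying all moduli in parallel, we find $\nu<N^{258}$ such that the candidates have distinct residues modulo $\nu$. Write the residues with $M=258\log N$ bits.

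Let $r=4\log N$. For each set $I$ of $r$ bit positions, extend the circuit so that it outputs the bits of $w_B\bmod\nu$ in the positions $I$. Horner's rule does this with $O(NM)$ further gates, so the size is at most $N^2$. Apply Lemma 10 with $q=N^2$ and run the assumed algorithm on the resulting graph. The label of the returned edge is a pattern on $I$ that $w_B\bmod\nu$ does not show. Discard all candidates whose residues show it. There are at most $2^M$ sets $I$, a polynomial number, and we treat them in parallel.

The string $w_B$ survives. The survivors have distinct residues, which miss a pattern on every $I$. Their number is therefore at most

$$(eM/r)^r=(64.5\,e)^{4\log N}\le256^{4\log N}=N^{32}.$$

After $\log N$ levels we have a list of polynomial size that contains $w$. We check every string of the list against every gate in parallel, and only $w$ passes. This evaluates the circuit in NC. $\square$

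**Corollary 11.** *Fix $k\ge2$ and an NC-computable bound $h(n)=o(n^2/\log n)$. Suppose that a randomized NC algorithm, given any $G$ with $Q_k(G)\ne\emptyset$, returns with probability at least $\frac12$ a set of at most $h(n)$ edges that contains the support of a point of $Q_k(G)$. Then $\mathrm P\subseteq\mathrm{RNC}$.*

*Proof.* Answer each call in the preceding proof as follows. Run the algorithm $\lceil a\log n\rceil$ times, for a constant $a$, and ignore outputs with more than $h(n)$ edges. The remaining outputs cover $o(n^2)$ edges, so for large $N$ we can return an edge outside all of them. This edge is a correct answer unless every run fails, which has probability at most $n^{-a}$.

There are polynomially many calls, and each has $n\ge N$. For large $a$, all answers are thus correct with probability at least $\frac12$. We give up if a list exceeds its size bound or if no string passes the final check. That check excludes a wrong result. $\square$

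## 4 Symmetric and Asymmetric TSP

Goemans' constructions of bounded degree 1-trees [8, Sections 5 and 6] also need only the support of an optimal extreme point. This support has at most $2n-3$ edges for $SUB$ and at most $3n-4$ arcs for $ASUB$. Question 1 can therefore be asked for these relaxations too, and the same lower bounds apply.

**Theorem 12.** *Theorems 2 and 3 and Corollary 11 hold with $SUB(G)$ in place of $Q_k(G)$. They also hold for digraphs with $ASUB$ in place of $Q_k$, and with $3n$ in place of $2n$ in Theorem 3.*

*Proof.* The proofs use only Lemma 4 and the fact that the total value of all edges is constant on the polytope. The latter holds for $SUB$ and $ASUB$. The proof of Lemma 4 establishes its conclusions for $ASUB(D)$ and $SUB(G_1)$ on the way to $Q_k(G)$. $\square$

The relaxation with upper and lower degree bounds in [8] contains (LP) as a special case. The relaxation for $l$-edge-connectivity there equals $SUB$ when $l=k=2$. In their general form, both inherit the lower bounds.

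## 5 What the Bounds Leave Out

Our lower bounds are conditional, and they concern pruning. They do not show that a tree of degree $k+1$ or $k+2$ is hard to find by some other route.

The pruned graph must also support a fractional solution with the original bound $k$. This is what makes the degree constraints tight in Lemma 4, and it is why the sparsifier of [3], which relaxes the bound, does not conflict with Theorem 2.

Finally, the graphs in Theorem 2 have constant average degree. For an algorithm that only promises to leave $n^{1.99}$ edges we have the parallel lower bound of Corollary 11, but no sequential one.
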